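# The Statistical Price of Kleinberg's Consistency in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroda, Dreveton, Grossglauser, and Thiran showed that Kleinberg's axioms become compatible when a clustering method returns a hierarchy, and they called the methods satisfying them admissible. We determine how well the best admissible method can cluster. Consider $n$ points from a mixture of two standard Gaussians in dimension $p\gg\log n$, with means at squared distance $c\sqrt{p\log n}$. For $c<2$, no cut of any admissible hierarchy is asymptotically more accurate than the one-block partition. For $2<c<4$, the least achievable number of errors is $n^{c(4-c)/4+o(1)}$. For $c>4$, exact recovery is achievable. Throughout $c<4$, every cut with few blocks is asymptotically independent of the true labels. Without the axioms, a squared distance of order $\log n$ suffices for exact recovery when $p\le n$. The lower bounds use only a weak consequence of consistency, and they rest on a correlation inequality that also applies to network models. The upper bounds are attained by one explicit admissible method, which runs in polynomial time and uses no knowledge of the model.

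## 1 Introduction

An axiom system for clustering should be satisfiable, and some method satisfying it should find the groups in data that clearly contain groups. The system of Kleinberg (2002) fails the first requirement: no map from dissimilarities to partitions is scale invariant, rich, and consistent. Kuroda et al. (2026) repaired this by passing to hierarchies, and obtained uncountably many *admissible* methods.

Their backbone theorem is a first step toward the second requirement. It shows that an admissible method finds every group whose diameter is small enough relative to its distance from the other points. Noisy data seldom have such gaps. Since the admissible class is so large, one may hope that some of its members handle noise as well as spectral methods do. This leads to our question:

> *How much statistical accuracy is lost by requiring a hierarchical method to satisfy Kleinberg's axioms?*

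We answer it for Gaussian mixtures. Take $n$ points from two standard Gaussians in $\mathbb R^p$, where $p/\log n\to\infty$. Let $\pi_{\max}$ be the larger weight, and let the distance $\Delta$ between the means satisfy $\Delta^2=c\sqrt{p\log n}$. Score a hierarchy by its best cut, chosen with knowledge of the true labels. We prove that the least number of misclassified points achievable by an admissible method is

$$
\begin{cases}
(1-\pi_{\max}+o(1))\,n & \text{if } c<2,\\
n^{c(4-c)/4+o(1)} & \text{if } 2<c<4,\\
0 & \text{if } c>4.
\end{cases}\tag{1}
$$

The first line is the error of putting all points in one block. For cuts with a bounded number of blocks, the transition is all-or-nothing. Below $c=4$ such cuts are asymptotically independent of the labels, and above it they can be exactly right.

For unrestricted methods, the exact recovery threshold is

$$
\Delta^2=4\Big(1+\sqrt{1+2p/(n\log n)}\Big)\log n \tag{2}
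$$

(Ndaoud, 2022). When $p=n$, consistency therefore raises the required squared separation from about $8\log n$ to $4\sqrt{n\log n}$. Pairwise distances determine the sample up to a rigid motion, so the loss is not caused by the input format. Nor is it computational, since our lower bounds allow unlimited running time.

The cause is the following. The squared norm of a point's noise vector is added to all of its squared distances, and across the sample it deviates from $p$ by up to about $2\sqrt{p\log n}$. Points with unusually small noise, known as *hubs*, are relatively close to everything. We show that a consistent method cannot keep hubs out of its clusters. When $c<2$, a cluster containing most of one component must also contain most hubs of the other component. Two such clusters cannot be disjoint.

Separation of order $p^{1/4}$, up to logarithms, is familiar as a sufficient condition for particular distance-based algorithms (Dasgupta and Schulman, 2000; Arora and Kannan, 2005; Even et al., 2024). We show that it is necessary for every consistent hierarchical method, and we find the exact constants. Attaining them requires a new construction, because single linkage does not. Section 6 compares our results with earlier work.

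### 1.1 Definitions and Notation

Let $\mathcal X=[n]$ with $n\ge4$. A *dissimilarity* is a symmetric function $d$ on $\mathcal X\times\mathcal X$ that is zero on the diagonal and positive elsewhere. Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of nonempty subsets of $\mathcal X$, called *clusters*, that contains $\mathcal X$ and all singletons and has no crossing pair. It has fewer than $2n$ clusters. A *cut* of a hierarchy is a partition of $\mathcal X$ into clusters. A *method* $T$ maps dissimilarities to hierarchies.

For nonempty $A\subseteq\mathcal X$, the *share* of $A$ held by $K$ is

$$h_A(K):=|K\cap A|/|A|.$$

In asymptotic statements, a method is a sequence of measurable methods, one for each $n$. We write *whp* for "with probability tending to one."

### 1.2 Structure of the Paper

Section 2 states the main results. Section 3 proves the lower bounds, and Section 4 constructs the optimal method. Section 5 treats exactness on ultrametrics, other axiom systems, and networks. Sections 6 and 7 discuss related work and conclude. The longer proofs are in the Appendix.

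## 2 From Achievability to a Statistical Impossibility

### 2.1 The Axioms

Given $C\subseteq\mathcal X$, call $d'$ a *$C$-strengthening* of $d$ if $d'\le d$ on pairs inside $C$ and $d'\ge d$ on pairs with exactly one point in $C$.

**Definition 1** (Kuroda et al., 2026). A method $T$ is *admissible* if it is

1. *scale invariant:* $T(\beta d)=T(d)$ for all $\beta>0$;
2. *partition rich:* every partition is a cut of $T(d)$ for some $d$;
3. *partition consistent:* a cut $\mathcal C$ of $T(d)$ is also a cut of $T(d')$ whenever $d'$ is a $C$-strengthening of $d$ for all $C\in\mathcal C$;
4. *permutation invariant:* relabeling the input relabels the output in the same way.

Our lower bounds need much less.

**Definition 2.** A method $T$ is *outward consistent* if $K\in T(d)$ implies $K\in T(d')$ whenever $d'\ge d$ everywhere and $d'=d$ on pairs inside $K$.

**Lemma 3.** *Every partition consistent method is outward consistent.*

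*Proof.* Apply partition consistency to the cut formed by $K$ and the singletons outside $K$. ∎

### 2.2 The Optimal Error on Gaussian Mixtures

Fix $k\ge2$ and positive weights $\pi_1,\dots,\pi_k$ summing to one. The dimension $p$ and the means $\mu_1,\dots,\mu_k\in\mathbb R^p$ may depend on $n$. We assume throughout that $p/\log n\to\infty$. Let

$$Y_x=\mu_{\sigma_x}+g_x,\qquad d(x,y)=\|Y_x-Y_y\|,$$

where the labels $\sigma_x\sim\pi$ and the vectors $g_x\sim N(0,I_p)$ are all independent. The *components* are $G_i:=\{x:\sigma_x=i\}$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest of the distances $\|\mu_i-\mu_j\|$, $i\ne j$. Put

$$L:=\log n,\qquad U:=\sqrt{pL}.$$

The *error* of a hierarchy $\Psi$ is

$$
\operatorname{err}(\Psi):=\min\Big\{\sum_{i=1}^k|G_i\setminus K_i|\;:\;K_1,\dots,K_k\in\Psi\cup\{\emptyset\}\text{ pairwise disjoint}\Big\}.
$$

Disjoint clusters can be completed to a cut by adding singletons. Hence this is the usual misclassification count, minimized over all cuts and all matchings of blocks to components. Using only the root gives $(1-\pi_{\max}+o(1))n$ errors whp.

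**Theorem 4** (Impossibility). *Let $T$ be outward consistent. It may depend on all parameters of the mixture. Fix $c>0$ and $\delta>0$, and suppose that $\Delta_{\max}^2\le cU$.*

1. *If $c<2$, then whp $\operatorname{err}(T(d))\ge(1-\pi_{\max}-\delta)n$.*
2. *If $2\le c<4$, then whp $\operatorname{err}(T(d))\ge n^{c(4-c)/4-\delta}$.*
3. *If $c<4$, there is $\gamma>0$ such that whp every cut $\mathcal C$ of $T(d)$ with at most $n^\gamma$ blocks satisfies*
$$\sum_{K\in\mathcal C}|h_{G_i}(K)-h_{G_j}(K)|\le n^{-\gamma}\qquad\text{for all } i,j.$$
4. *If $\Delta_{\max}^2=o(\sqrt p)$ and $p\ge L^2$, then whp every cluster $K\in T(d)$ satisfies $|h_{G_i}(K)-h_{G_j}(K)|\le\delta$ for all $i,j$.*

**Theorem 5** (Achievability). *There is an admissible method $T_{\mathrm{att}}$, computable in polynomial time and independent of the mixture, with the following property. Fix $c>2$ and $\delta>0$, and suppose that $\Delta_{\min}^2\ge cU$. Then whp*

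$$\operatorname{err}(T_{\mathrm{att}}(d))\le n^{c(4-c)/4+\delta}.$$

*In particular, if $c>4$, then whp $\{G_1,\dots,G_k\}$ is a cut of $T_{\mathrm{att}}(d)$.*

For two components, or any fixed number of equidistant ones, these theorems give (1). Thus the entire loss is caused by outward consistency. The other axioms and polynomial running time do not change the thresholds or the exponent.

**Example 6.** Take two components, $p=n$, and $\Delta=n^{1/5}$. By (2), an unrestricted method labels every point correctly whp. By Theorem 4(4), every cluster of an admissible method holds the same share of the two components, up to $o(1)$.

## 3 The Structure of Consistent Hierarchies on Random Data

We first prove an inequality for a general model in which each point has a random type. We then apply it to Gaussian mixtures.

### 3.1 The Share Inequality

Let $S$ be a finite set of *types*. For each $\tau\in S^n$, fix a dissimilarity $d_\tau$ such that $d_\tau(x,y)$ depends on $\tau$ only through $(\tau_x,\tau_y)$. It may also depend on $x$ and $y$ themselves.

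Write $s\preceq t$ if changing the type of any one point from $s$ to $t$ never decreases any dissimilarity, whatever the other types are. Let $\tau_1,\dots,\tau_n$ be independent with law $\nu$. Put $\mathcal X_s:=\{x:\tau_x=s\}$ and $h_s:=h_{\mathcal X_s}$.

**Theorem 7** (Share inequality). *Let $T$ be outward consistent, let $s\preceq t$ be distinct types with $\nu_0:=\min(\nu_s,\nu_t)>0$, and let $0<\varepsilon<1$. With probability at least $1-(2n+4)e^{-n\nu_0\varepsilon^2/9}$,*

$$h_t(K)\le h_s(K)+3\varepsilon\qquad\text{for every }K\in T(d_\tau).\tag{3}$$

*On this event, every cut $\mathcal C$ of $T(d_\tau)$ satisfies*

$$\sum_{K\in\mathcal C}|h_s(K)-h_t(K)|\le6\varepsilon|\mathcal C|.\tag{4}$$

*Proof.* For each fixed set $K\subseteq\mathcal X$, consider the events

$$
A_K:=\{K\in T(d_\tau)\},\qquad
B_K:=\Big\{\frac{|\mathcal X_s\setminus K|}{\nu_s}-\frac{|\mathcal X_t\setminus K|}{\nu_t}>n\varepsilon\Big\}.
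$$

Condition on the set $V:=\mathcal X_s\cup\mathcal X_t$ and on the types outside it, and suppose that $|V|\le2n(\nu_s+\nu_t)$. Write $\mathbb P'$ for the conditional law. The indicators $\xi_x:=\mathbf 1\{\tau_x=s\}$, $x\in V$, are independent under $\mathbb P'$.

The difference in $B_K$ is a sum of independent centered variables indexed by $V\setminus K$. Each is bounded by $1/\nu_0$ in absolute value and has variance $1/(\nu_s\nu_t)$. The total variance is at most $4n/\nu_0$, so Bernstein's inequality gives

$$\mathbb P'(B_K)\le e^{-n\nu_0\varepsilon^2/9}.$$

Changing a point outside $K$ from type $s$ to type $t$ preserves the dissimilarities inside $K$ and decreases no others. By outward consistency, $A_K$ is therefore a decreasing event in $(\xi_x)_{x\in V\setminus K}$. The event $B_K$ is increasing in these variables and depends on no others.

Harris's inequality (Harris, 1960) states that, under a product measure on $\{0,1\}^N$, an increasing event and a decreasing event are nonpositively correlated. Apply it with the types in $K$ fixed, and then average over those types. This gives $\mathbb P'(A_K\cap B_K)\le\mathbb P'(A_K)\mathbb P'(B_K)$. Since $\sum_K\mathbb P'(A_K)$ is the expected number of clusters,

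$$
\mathbb P'\Big(\bigcup_K (A_K\cap B_K)\Big)\le e^{-n\nu_0\varepsilon^2/9}\sum_K\mathbb P'(A_K)\le2n\,e^{-n\nu_0\varepsilon^2/9}.
$$

By Chernoff's bound, both $|\mathcal X_s|/(n\nu_s)$ and $|\mathcal X_t|/(n\nu_t)$ are within $\varepsilon$ of one, except with probability $4e^{-n\nu_0\varepsilon^2/3}$. This event implies the assumed bound on $|V|$. It also implies that $|\mathcal X_s\setminus K|/(n\nu_s)$ is within $\varepsilon$ of $1-h_s(K)$ for every $K$, and likewise for $t$. Hence the failure of $B_K$ yields (3).

Finally, both $h_s$ and $h_t$ sum to one over a cut. The left side of (4) therefore equals $2\sum_{K\in\mathcal C}(h_t(K)-h_s(K))_+$, and (4) follows. ∎

### 3.2 Comparing Points of a Gaussian Mixture

Define the *radial score* of a point by

$$r_x:=(\|g_x\|^2-p)/U.$$

For each fixed $t>0$, moderate deviations (Appendix A.1) give

$$\mathbb P(r_x\ge t)=n^{-t^2/4+o(1)},\qquad\mathbb P(r_x\le-t)=n^{-t^2/4+o(1)}.\tag{5}$$

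The scores in the sample thus range from about $-2$ to about $2$.

Partition $\mathbb R$ into a fixed number of intervals $I_1<\dots<I_M$, which may depend on $n$. Give $x$ the type $(i,\alpha)$ if $\sigma_x=i$ and $r_x\in I_\alpha$. The next lemma says that a large enough difference in radial score outweighs a difference in label.

**Lemma 8.** *Let $T$ be outward consistent. Suppose that $\Delta_{\max}^2\le4U$ and that $\mathbb P(r_x\in I_\alpha)\ge n^{-1+3\gamma_1}$ for all $\alpha$, where $\gamma_1>0$ is fixed. Put*

$$\Gamma:=\frac{\Delta_{\max}^2+14\Delta_{\max}\sqrt L}{\big(1-4\sqrt{6L/p}\big)\,U}.$$

*Then whp every $K\in T(d)$ satisfies*

$$h_{(j,\beta)}(K)\le h_{(i,\alpha)}(K)+n^{-\gamma_1}$$

*for all pairs of types such that either (a) $i=j$ and $\alpha\le\beta$, or (b) $\inf I_\beta-\sup I_\alpha\ge\Gamma$.*

The proof is in Appendix A.2. Since $L=o(U)$, the hypothesis $\Delta_{\max}^2\le cU$ gives $\Gamma\le c+o(1)$.

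### 3.3 Proof of Theorem 4

In each application below, the intervals satisfy the probability hypothesis of Lemma 8, by (5) or by construction. Whp the number of points of each type is then $1+o(1)$ times its mean. We work on this event and on the event of the lemma.

*Parts 1 and 2.* For small $\varepsilon>0$, take $I_1=(-\infty,-2+\varepsilon]$ and $I_3=[c-2+2\varepsilon,\infty)$, with $I_2$ in between. The interval $I_2$ has length $c+\varepsilon$, so case (b) applies to $\alpha=1$ and $\beta=3$. Let $K_1,\dots,K_k\in T(d)\cup\{\emptyset\}$ be disjoint.

Suppose that $c<2$, and choose $\varepsilon$ with $c-2+2\varepsilon<0$. All but $o(n)$ scores lie in $I_3$. By the lemma and disjointness,

$$\sum_ih_{(i,3)}(K_i)\le\sum_ih_{(1,1)}(K_i)+o(1)\le1+o(1).$$

Thus $\sum_i|G_i\cap K_i|\le(\pi_{\max}+o(1))n$, which proves part 1.

Suppose that $2\le c<4$, and choose $\varepsilon$ with $c-2+2\varepsilon<2$. Now all but $o(n)$ scores lie in $I_2$. If $h_{(2,2)}(K_2)\le2/3$, then $|G_2\setminus K_2|$ is of order $n$, and we are done.

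Otherwise, case (a) gives $h_{(2,1)}(K_2)\ge2/3-o(1)$. By disjointness, $h_{(2,1)}(K_1)\le1/3+o(1)$. Case (b) then gives $h_{(1,3)}(K_1)\le1/2$, so

$$|G_1\setminus K_1|\ge\tfrac12|\mathcal X_{(1,3)}|=n^{1-(c-2+2\varepsilon)^2/4+o(1)}.$$

Since $1-(c-2)^2/4=c(4-c)/4$, part 2 follows by taking $\varepsilon$ small.

*Part 3.* Fix $t\in(c/2,2)$, and take the intervals $(-\infty,-t]$, $(-t,t)$, and $[t,\infty)$. The lemma compares each consecutive pair in the list

$$(i,2),\quad(i,1),\quad(j,3),\quad(j,2)$$

in one direction or the other. The argument for (4) and the triangle inequality give

$$\sum_{K\in\mathcal C}|h_{(i,2)}(K)-h_{(j,2)}(K)|\le6|\mathcal C|n^{-\gamma_1}.$$

The middle type contains all but a fraction $n^{-t^2/4+o(1)}$ of each component. Replacing the middle types by $G_i$ and $G_j$ therefore changes the sum by at most $n^{-t^2/4+o(1)}$. Any positive $\gamma<\min(\gamma_1/2,t^2/4)$ works.

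*Part 4.* Fix an integer $M>\max(3,2/\delta)$, and take $M$ intervals of equal probability. Since $r_x\sqrt{L/2}$ converges in law to $N(0,1)$, each bounded interval has length of order $L^{-1/2}$. The hypotheses give $\Gamma=o(L^{-1/2})$. Case (b) thus applies with $\beta=\alpha+2$, and, uniformly over $K\in T(d)$,

$$
h_{G_j}(K)=\frac1M\sum_{\beta=1}^M h_{(j,\beta)}(K)+o(1)\le\frac2M+\frac1M\sum_{\alpha=1}^{M-2}h_{(i,\alpha)}(K)+o(1)\le h_{G_i}(K)+\frac2M+o(1).
$$

Exchanging $i$ and $j$ completes the proof. ∎

## 4 Explicit Construction of an Optimal Admissible Method

### 4.1 Single Linkage Is Not Optimal

Let $T_{\mathrm{SL}}$ denote single linkage. Its clusters are the connected components of the graphs with edge sets $\{\{x,y\}:d(x,y)\le u\}$, for $u\ge0$.

**Proposition 9.** *Let $k=2$ and $\|\mu_1-\mu_2\|^2=cU$, where $0<c<2+4\sqrt2-2\sqrt3\approx4.19$. Then whp $G_1\notin T_{\mathrm{SL}}(d)$.*

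The proof is in Appendix B.3. The global and local separation methods of Kuroda et al. (2026) return subhierarchies of $T_{\mathrm{SL}}(d)$, so they also miss the threshold $c=4$.

### 4.2 Attracting Clusters

We compare points by their total squared dissimilarity to large subsets of a cluster. This averages out the noise attached to individual pairs and leaves only the radial scores, whose effect is unavoidable by Section 3.

Put $m:=\lceil n/\log n\rceil$ and $N_u(x):=\{y:d(x,y)\le u\}$. For $C\subsetneq\mathcal X$ with $|C|\ge2$, let

$$\varrho(d,C):=\frac{\max_{x,y\in C}d(x,y)}{\min_{x\in C,\,z\notin C}d(x,z)}.$$

For $1\le j<|C|$, call $a\in C$ *$j$-attracted to $C$* if

$$\sum_{b\in B}d(a,b)^2<\sum_{b\in B}d(z,b)^2\qquad\text{for all }z\notin C\text{ and all }B\subseteq C\setminus\{a\}\text{ with }|B|=j.$$

**Definition 10.** A set $C\subsetneq\mathcal X$ with $|C|\ge2$ is *attracting* if it satisfies the following conditions.

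- **(A1)** For each $j$ with $m\le j<|C|$, more than $j$ points are $j$-attracted to $C$.
- **(A2)** Each $b\in C$ has a radius $u$ with $|N_u(b)\cap C|\ge2m$ and $|N_u(b)\setminus C|\le m$.
- **(A3)** $\varrho(d,C)\le2$.
- **(A4)** There is a radius $u$ such that $|N_u(z)\cap C|\le m$ for all $z\notin C$, and at least $m$ points $a\in C$ satisfy both $|N_u(a)\cap C|>|C|/2+m$ and $|N_u(a)\setminus C|\le m$.

The family $T_{\mathrm{att}}(d)$ consists of $\mathcal X$, the singletons, the sets with $\varrho(d,C)<1/2$, and the attracting sets.

Condition (A1) is the main one. It implies the following property.

> (∗) If $B\subsetneq C$ and $|B|\ge m$, then some $a\in C\setminus B$ has a strictly smaller sum of squared dissimilarities to $B$ than every point outside $C$.

Conditions (A2) and (A3) exclude the crossings that (∗) does not. Condition (A4) is used only for computation. The sets with $\varrho<1/2$ form one of the backbone hierarchies of Kuroda et al. (2026) and supply richness.

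**Proposition 11.** *$T_{\mathrm{att}}$ is an admissible method.*

*Proof.* Suppose that $C,C'\in T_{\mathrm{att}}(d)$ cross. Put $B:=C\cap C'$, and choose $b\in B$, $a\in C\setminus B$, and $z\in C'\setminus B$. Then

$$\varrho(d,C)\,\varrho(d,C')\ge\frac{d(b,a)}{d(b,z)}\cdot\frac{d(b,z)}{d(b,a)}=1.$$

Both factors on the left are at most $2$, so neither is below $1/2$. Hence both sets are attracting.

Let $u$ and $u'$ be the radii that (A2) provides for $b$ in $C$ and $C'$, and assume by symmetry that $u\le u'$. The ball $N_u(b)$ contains at least $2m$ points of $C$, and at most $m$ of them lie outside $C'$. Thus $|B|\ge m$.

Apply (∗) to both sets. A minimizer of $y\mapsto\sum_{x\in B}d(y,x)^2$ over $y\notin B$ must lie in both $C$ and $C'$, which is impossible. Therefore $T_{\mathrm{att}}(d)$ is a hierarchy.

A $C$-strengthening does not increase $\varrho(d,C)$, and it preserves the inequalities defining attraction. It also preserves (A2) and (A4), with the same radii. This proves partition consistency. Scale and permutation invariance follow from the definition. For richness, use the value $1$ within the blocks of a given partition and $3$ between them. ∎

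**Proposition 12.** *$T_{\mathrm{att}}(d)$ can be computed with polynomially many arithmetic operations and comparisons.*

*Proof.* We first test a given set $C$. All radii can be taken among the values of $d$. For (A1), fix $a\in C$ and $z\notin C$, and sort the numbers $d(z,b)^2-d(a,b)^2$ over $b\in C\setminus\{a\}$. The point $a$ is $j$-attracted exactly when, for every $z$, the $j$ smallest numbers have positive sum.

It remains to list polynomially many candidates. Each set with $\varrho<1/2$ is a ball $N_u(b)$. To find the attracting sets, form for each point $b$ and each value $u$ of $d$ the set

$$B_{b,u}:=\{y:|N_u(b)\cap N_u(y)|>2m\}.$$

Starting from $B_{b,u}$, repeatedly add a point with the least sum of squared dissimilarities to the current set. Record every set obtained. This produces $O(n^4)$ candidates.

Let $C$ be attracting. Take $u$ from (A4), and let $b$ be one of the $m$ points in that condition. Each such point $a$ satisfies $|N_u(a)\cap N_u(b)|>2m$, so $|B_{b,u}|\ge m$. For $z\notin C$,

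$$|N_u(b)\cap N_u(z)|\le|N_u(z)\cap C|+|N_u(b)\setminus C|\le2m,$$

so $B_{b,u}\subseteq C$. By (∗), the growing set stays inside $C$ until it equals $C$. ∎

### 4.3 Recovery by Attracting Clusters

Theorem 5 follows from Propositions 11 and 12 together with the next result.

**Proposition 13.** *Fix $c>2$ and $\delta>0$, and suppose that $\Delta_{\min}^2\ge cU$. Whp each component $G$ contains an attracting set $K$ with $|G\setminus K|\le n^{1-(c-2)^2/4+\delta}$.*

The set $K$ consists roughly of the points of $G$ with radial score below $c-2$. These are the points that are closer to $G$, on average, than the hubs of the other components.

The difficulty is that (A1) also compares points just inside this cutoff with points just outside it, and their scores are almost equal. In Appendix B.2 we choose $K$ by minimizing a min-sum objective with a concave penalty on the number of discarded points. The penalty creates the margin that (A1) needs.

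## 5 Extensions of the Framework

### 5.1 Exactness on Ultrametric Inputs

Kuroda et al. (2026) call an admissible method *strongly admissible* if, on every ultrametric, it returns exactly the family of closed balls. This extra requirement does not move the exact recovery threshold.

**Theorem 14.** *There is a strongly admissible polynomial-time method $T^+_{\mathrm{att}}$, independent of the mixture, such that $\{G_1,\dots,G_k\}$ is whp a cut of $T^+_{\mathrm{att}}(d)$ whenever $\Delta_{\min}^2\ge cU$ for a fixed $c>4$.*

The construction and proof are in Appendix C.

### 5.2 Other Inputs, Outputs, and Axioms

Theorem 4 survives several natural changes to the framework.

*Euclidean inputs.* Its proof evaluates $T$ only on distance matrices of points in $\mathbb R^p$. It is enough that $T$ be defined and outward consistent on those.

*Overlapping clusters.* Theorem 7 uses the absence of crossings only to bound the number of clusters. Theorem 4 therefore holds for outward consistent methods that return any polynomial number of possibly overlapping sets.

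*Preprocessing.* If a transformation of dissimilarities preserves partition consistency, its composition with an admissible method is covered by Theorem 4. No such transformation can improve on (1).

*Functorial schemes.* Carlsson and Mémoli (2013) study flat schemes on metric spaces that are *functorial* and *excisive*. The first property means that injective distance-nonincreasing maps send blocks into blocks. The second means that a block, clustered by itself, remains one block.

Such schemes are outward consistent. Indeed, let $K$ be a block for $d$, and let $d'$ be a metric as in Definition 2. The inclusion $(K,d)\to(\mathcal X,d')$ shows that $K$ lies in one block for $d'$. The identity $(\mathcal X,d')\to(\mathcal X,d)$ shows that this block lies in $K$. Theorem 4 thus applies to every hierarchy formed by a nested family of such schemes.

### 5.3 Networks with Unequal Degrees

In a network, vertices of high expected degree act as hubs. Give each vertex a label $\sigma_x\sim\pi$ and a weight $\omega_x$ from a fixed law with finite support in $(0,1]$, all independently. Join $x$ and $y$ independently with probability $\omega_x\omega_yP_{\sigma_x\sigma_y}$. Here $P$ is a symmetric matrix with entries in $(0,1]$ that may depend on $n$. Let $d$ equal $1$ on edges and $2$ on nonedges.

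**Corollary 15.** *Let $T$ be outward consistent, and suppose that $\omega_{\max}/\omega_{\min}\ge P_{\max}/P_{\min}$. There is a constant $A$ such that whp every cut $\mathcal C$ of $T(d)$ satisfies*

$$\sum_{K\in\mathcal C}|h_{G_i}(K)-h_{G_j}(K)|\le A|\mathcal C|\sqrt{\frac{\log n}{n}}\qquad\text{for all }i,j.$$

*Proof.* Generate each edge by comparing its probability with an independent uniform variable, and condition on these variables. Use the types $(\sigma_x,\omega_x)$.

We have $(i,\omega)\preceq(i,\omega')$ when $\omega\ge\omega'$. The hypothesis gives $(i,\omega_{\max})\preceq(j,\omega_{\min})$ for all $i,j$. Any two types are therefore linked by at most three comparable pairs.

Apply (4) with $\varepsilon$ a large multiple of $\sqrt{(\log n)/n}$. The claim follows because $h_{G_i}$ is a convex combination of the functions $h_{(i,\omega)}$. ∎

For example, take weights in $\{1/2,1\}$, with $P$ equal to $2/3$ on the diagonal and $1/3$ elsewhere. The graph is dense, and spherical spectral clustering misclassifies only $o(n)$ vertices (Lei and Rinaldo, 2015). Yet every cut of an admissible hierarchy into boundedly many blocks is asymptotically independent of the communities.

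## 6 Related Work

The closest work is Kuroda et al. (2026), from which we take the axioms, the ratio $\varrho$, and the backbone hierarchy. The cut used in Lemma 3 also appears in their proof of the backbone theorem. Their results are deterministic and concern existence and the refinement order. Other axiomatic work characterizes single linkage (Zadeh and Ben-David, 2009; Carlsson and Mémoli, 2010), linkage methods (Ackerman and Ben-David, 2016), or excisive functors (Carlsson and Mémoli, 2013). We are not aware of an earlier determination of the optimal statistical error over a class defined by Kleinberg-type axioms.

For Gaussian mixtures, Dasgupta and Schulman (2000) and Arora and Kannan (2005) work at separation of order $p^{1/4}$, up to logarithms. Vempala and Wang (2004) removed this polynomial dependence on $p$ by spectral projection. Sharp results without axiomatic constraints are due to Löffler et al. (2021) and Ndaoud (2022). Even et al. (2024) show that single linkage recovers the components when $\Delta^2\gtrsim\sqrt{p\log n}+\log n$. The order of magnitude in Theorem 5 was therefore known to be achievable. Our contributions are its necessity for the whole class, the two constants, and the error exponent.

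Negative results for particular hierarchical algorithms go back to Hartigan (1981). Borysov et al. (2014) study particular linkages in growing dimension, and Radovanović et al. (2010) describe how points near the mean become hubs. Closer in spirit to our lower bound, Moitra et al. (2016) show that monotone changes favoring the planted partition can shift a community detection threshold. Their changes are made by an adversary. Our data are unaltered, and monotonicity constrains the method's own clusters.

Our construction uses several earlier ideas. Conditions on all subsets of a cluster appear in Bryant and Berry (2001) and Balcan et al. (2008). Conditions (A2) and (A4) resemble the good-neighborhood property of Balcan et al. (2014). Counting shared neighbors goes back to Jarvis and Patrick (1973).

## 7 Conclusion

Hierarchical outputs make Kleinberg's axioms compatible, but consistency still excludes accurate clustering on a wide range of easy instances. On high-dimensional Gaussian mixtures, it makes nontrivial accuracy impossible below $\Delta^2=2\sqrt{p\log n}$ and exact recovery impossible below $\Delta^2=4\sqrt{p\log n}$. Both thresholds are attained in polynomial time. Since the lower bounds apply to the best cut, no rule for selecting a cut can recover the loss.

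Several cases remain open. We do not treat dimensions $p=O(\log n)$, and our bounds match only when $\Delta_{\min}\sim\Delta_{\max}$. For strongly admissible methods we have found the exact recovery threshold, but not the optimal error for $2<c<4$.

The results also constrain future axiom systems. Any system that admits a statistically optimal hierarchical method in high dimension must allow a cluster to disappear when the points outside it merely move farther away.

## Appendix A. Proofs for Section 3

### A.1 Standard Estimates

We use the moderate deviation principle in the following form (Dembo and Zeitouni, 1998, Theorem 3.7.1). Let $\zeta_1,\zeta_2,\dots$ be i.i.d. and centered, with variance $v>0$ and a finite moment generating function near zero. Since $L\to\infty$ and $L/p\to0$, each fixed $t>0$ satisfies

$$\mathbb P(\zeta_1+\dots+\zeta_p\ge tU)=n^{-t^2/(2v)+o(1)}.\tag{6}$$

Applying this to $\pm(Z^2-1)$, with $Z$ standard normal, gives (5). We also use the Chernoff bound $\mathbb P(\|g_x\|^2\notin[p/2,2p])\le2e^{-p/16}$.

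The direction $\theta_x:=g_x/\|g_x\|$ is uniform on the sphere and independent of $\|g_x\|$. For a fixed unit vector $e$, all $\kappa>0$, and fixed $t>0$,

$$
\mathbb P(|\langle\theta_x,e\rangle|>\kappa)\le2\exp(-p\kappa^2/2),\qquad
\mathbb P\big(\langle\theta_x,e\rangle\ge t\sqrt{L/p}\big)=n^{-t^2/2+o(1)}.\tag{7}
$$

The first estimate is the spherical cap bound. The second follows from the density of $\langle\theta_x,e\rangle$, which is $(1-s^2)^{(p-3)/2}$ times a constant of order $\sqrt p$.

### A.2 Proof of Lemma 8

Write $\Delta:=\Delta_{\max}$ and $\kappa:=\sqrt{6L/p}$. For large $n$, we have $\Delta\le\sqrt{2p}$ and $4\kappa<1$.

We generate the sample in two stages. First, independently for each $x$, draw a direction $\theta_x$ and radii $R_{x,1},\dots,R_{x,M}$. Here $R_{x,\alpha}$ has the law of $\|g_x\|$ conditioned on $r_x\in I_\alpha$. Second, draw the types, and place a point $x$ of type $(i,\alpha)$ at $\mu_i+R_{x,\alpha}\theta_x$.

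This produces the correct law. Almost surely, distinct points have distinct positions under every assignment of types. Conditionally on the first stage, we are therefore in the setting of Section 3.1.

Whp the first stage satisfies, for all $x\ne y$ and all $\alpha,i,j$,

$$
R_{x,\alpha}^2\in[p/2,2p],\qquad|\langle\theta_x,\theta_y\rangle|\le\kappa,\qquad|\langle\theta_x,\mu_i-\mu_j\rangle|\le\kappa\Delta.
$$

Indeed, each condition on a radius fails with probability at most $2ne^{-p/16}$. Each condition on a direction fails with probability at most $2n^{-3}$, by (7). Fix a first stage satisfying all these conditions.

Consider $x\ne y$, and let $\mu_l+R'\theta_y$ be any possible position of $y$. Put

$$f_i(R):=\|\mu_i+R\theta_x-\mu_l-R'\theta_y\|^2.$$

For $R^2\in[p/2,2p]$, we have $\Delta+R'\le4R$, and hence

$$f_i'(R)\ge2R-2\kappa(\Delta+R')\ge(1-4\kappa)\,2R.$$

Thus increasing $R^2$ by $s$ within this range increases $f_i$ by at least $(1-4\kappa)s$. Changing the label at a fixed radius has the effect

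$$
\begin{aligned}
f_j(R)-f_i(R)&=\|\mu_j-\mu_l\|^2-\|\mu_i-\mu_l\|^2+2\langle\mu_j-\mu_i,R\theta_x-R'\theta_y\rangle\\
&\ge-\Delta^2-4\kappa\Delta\sqrt{2p}\;\ge\;-\Delta^2-14\Delta\sqrt L.
\end{aligned}
$$

The last quantity equals $-(1-4\kappa)\Gamma U$. These two estimates show that $(i,\alpha)\preceq(j,\beta)$ in both cases of the lemma.

Apply Theorem 7 to each of the boundedly many pairs, with $\varepsilon=n^{-\gamma_1}/3$ and $\nu_0\ge\pi_{\min}n^{-1+3\gamma_1}$. Each failure probability is at most $(2n+4)\exp(-\pi_{\min}n^{\gamma_1}/81)$, which tends to zero. ∎

## Appendix B. Proofs for Section 4

For $x\ne y$, put

$$w(x,y):=\frac{d(x,y)^2-2p}{U},\qquad W_{xy}:=\frac{2\langle g_x,g_y\rangle}{U}.$$

Comparing two sums of equally many squared distances is the same as comparing the corresponding sums of $w$. For $x$ and $y$ in the same component,

$$w(x,y)=r_x+r_y-W_{xy}.\tag{8}$$

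### B.1 Typical Samples

Given $\eta>0$, call $y\ne x$ *ordinary for $x$* if $|r_y|\le\eta$ and $|W_{xy}|\le\eta$.

**Lemma 16.** *Fix $c>0$ and $0<\eta<1/2$, and suppose that $\Delta_{\min}^2\ge cU$. Whp the following hold.*

1. *$|r_x|\le2+\eta$ and $|W_{xy}|\le4+\eta$ for all $x\ne y$. In particular, $|w|\le10$ within components.*
2. *Uniformly in $x$, all but $o(m)$ points are ordinary for $x$.*
3. *If $x$ and $y$ are in different components, then $w(x,y)\ge c-\eta+r_x+r_y-W_{xy}$.*

*Proof.* By (5), a union bound gives the bound on $|r_x|$. Markov's inequality shows that whp at most $n^{1-\eta^2/5}$ points have $|r_y|>\eta$.

Condition on a value of $g_x$ with $|r_x|\le3$. The variables $W_{xy}$, $y\ne x$, are independent centered Gaussians with variance $(4+o(1))/L$. Hence $\mathbb P(|W_{xy}|>t\mid g_x)\le n^{-t^2/8+o(1)}$ for fixed $t>0$.

For $t=4+\eta$, a union bound over pairs completes item 1. For $t=\eta$, Chernoff's bound and a union bound over $x$ show that each $x$ has at most $n^{1-\eta^2/9}$ points $y$ with $|W_{xy}|>\eta$. This proves item 2.

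Whp the projection of every $g_x$ on every direction $\mu_i-\mu_j$ has length at most $2\sqrt L$. If the means of $x$ and $y$ are at distance $D$, it follows that

$$\big|\,d(x,y)^2-\|g_x-g_y\|^2-D^2\,\big|\le8D\sqrt L.\tag{9}$$

For different components, $D^2\ge cU$ and $L=o(U)$, so $D^2-8D\sqrt L\ge(c-\eta)U$. This proves item 3. ∎

### B.2 Proof of Proposition 13

Fix $0<\eta<\min\{1/2,(c-2)/24\}$, and put

$$\lambda:=c-2-13\eta>11\eta.$$

We work on the event of Lemma 16. By (5) and Markov's inequality, we may also assume that

$$|\{x:r_x\ge\lambda-4\eta\}|\le n^{1-(\lambda-4\eta)^2/4+o(1)}=o(m).\tag{10}$$

Finally, we may assume that every component has size of order $n$. The rest of the argument is deterministic, for large $n$.

Fix a component $G$. Let $B\subseteq G$ have at least $m$ points, and let $x\notin B$. All but a fraction $o(1)$ of $B$ is ordinary for $x$. By (8) and Lemma 16,

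$$
\Big|\frac1{|B|}\sum_{b\in B}w(x,b)-r_x\Big|\le3\eta\qquad\text{if }x\in G,\tag{11}
$$

$$
\frac1{|B|}\sum_{b\in B}w(x,b)\ge c-2-5\eta=\lambda+8\eta\qquad\text{if }x\notin G.\tag{12}
$$

*Step 1: Choice of $K$.* For $A\subseteq G$, let $V(A)$ be the sum of $w$ over the unordered pairs in $A$. Among all $K\subseteq G$ with $|G\setminus K|\le m$, choose one minimizing

$$F(K):=V(K)-\lambda|G||K|-25\,|G\setminus K|^2.$$

Put

$$q:=|G\setminus K|,\qquad\Theta:=\lambda|G|-50q,\qquad H(x):=\sum_{b\in K\setminus\{x\}}w(x,b)\quad(x\in G).$$

Since $m=o(n)$, we have $\Theta/|G|=\lambda+o(1)$. By (11), we also have $|H(x)/|G|-r_x|\le3\eta+o(1)$, uniformly in $x\in G$.

For $z\in G\setminus K$, minimality gives

$$0\le F(K\cup\{z\})-F(K)=H(z)-\Theta-25.$$

Therefore

$$H(z)\ge\Theta\quad\text{and}\quad r_z\ge\lambda-4\eta\qquad\text{for all }z\in G\setminus K.\tag{13}$$

By (10), $q=o(m)$. Moreover, $q$ satisfies the bound in the proposition if $\eta$ is small enough.

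Now let $A\subseteq K$ have size $\ell$, where $1\le\ell\le m/2$. The set $K\setminus A$ is feasible, so

$$0\le F(K\setminus A)-F(K)=-\sum_{a\in A}H(a)+V(A)+\ell\Theta-25\ell^2.$$

As $V(A)\le5\ell^2$, some $a\in A$ has $H(a)\le\Theta-20\ell$. Since $A$ was arbitrary,

$$|\{a\in K:H(a)>\Theta-20\ell\}|<\ell\qquad\text{for }1\le\ell\le m/2.\tag{14}$$

The case $\ell=1$ gives $r_a\le\lambda+4\eta$ for all $a\in K$.

*Step 2: Condition (A1).* Fix $j$ with $m\le j<|K|$, and put $\ell:=|K|-j$. We must show that fewer than $\ell$ points of $K$ fail to be $j$-attracted. Below, $a\in K$, and $B\subseteq K\setminus\{a\}$ is any set of size $j$.

By (11), the average of $w(a,\cdot)$ over $B$ is at most $\lambda+7\eta$. By (12), the required inequality therefore holds for every $a\in K$ and every $z\notin G$. It remains to consider $z\in G\setminus K$.

Suppose first that $\ell\le m/2$. By (14), all but fewer than $\ell$ points $a$ have $H(a)\le\Theta-20\ell$. For these points, $|w|\le10$ and (13) give

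$$
\sum_{b\in B}w(a,b)\le H(a)+10(\ell-1)<\Theta-10\ell\le H(z)-10\ell\le\sum_{b\in B}w(z,b).
$$

Suppose next that $\ell>m/2$. Only $o(m)$ points, hence fewer than $\ell$, have $r_a>\eta$. For every other $a$, the average of $w(a,\cdot)$ over $B$ is at most $4\eta$. By (11) and (13), the average of $w(z,\cdot)$ is at least $\lambda-7\eta>4\eta$. This proves (A1).

*Step 3: Condition (A2).* For $b\in K$, take the radius corresponding to $w=r_b+2\eta$. The ball around $b$ contains every point of $K$ that is ordinary for $b$, so it contains at least $2m$ points of $K$.

An ordinary point $y\notin G$ has $w(b,y)\ge c+r_b-3\eta>r_b+2\eta$. Thus every point of the ball outside $K$ is either nonordinary or in $G\setminus K$. There are $o(m)$ such points.

*Step 4: Condition (A3).* Squared distances within $K$ are at most $2p+10U$. All squared distances between distinct points are at least $2p-10U$. Since $U=o(p)$, we get $\varrho(d,K)\le1+o(1)$.

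*Step 5: Condition (A4).* Take the radius $u$ corresponding to $w=3\eta$. Let $z\notin K$, and let $y\in K$ be ordinary for $z$. If $z\in G$, then $w(z,y)\ge\lambda-6\eta$. If $z\notin G$, then $w(z,y)\ge c-2-4\eta$. Both bounds exceed $3\eta$, so $|N_u(z)\cap K|=o(m)$.

All but $o(m)$ points $a\in K$ have $|r_a|\le\eta$. For such a point, $N_u(a)$ contains every ordinary point of $K$ and no ordinary point outside $G$. Hence $|N_u(a)\cap K|=|K|-o(m)$ and $|N_u(a)\setminus K|=o(m)$. This proves (A4), so $K$ is attracting. ∎

### B.3 Proof of Proposition 9

If $G_1\in T_{\mathrm{SL}}(d)$, then every $a\in G_1$ has a neighbor in $G_1$ that is strictly closer to it than the distance between $G_1$ and $G_2$. We show that this fails. Fix a small $\eta>0$.

Let $a$ have the largest radial score in $G_1$. By (5), whp $|r_a-2|\le\eta$. The choice of $a$ depends only on labels and norms. In bounding the distances from $a$, we may therefore replace $\theta_a$ by a uniform direction $\theta$ independent of the sample.

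Given $\theta$, rotational invariance shows that $\|g_b\|^2-p-2\sqrt p\,\langle\theta,g_b\rangle$ has the law of a sum of $p$ independent copies of $Z^2-1-2Z$. This variable has variance $6$. By (6), whp all these sums are at least $-(2\sqrt3+\eta)U$. Replacing $\sqrt p$ by $\|g_a\|$ changes them by $O(L)=o(U)$ whp. Hence

$$\min_{b\in G_1\setminus\{a\}}w(a,b)\ge2-2\sqrt3-3\eta.$$

By (5), whp each component has $n^{1/2+o(1)}$ points with score at most $-\sqrt2$. These points form $n^{1+o(1)}$ pairs $(x,z)\in G_1\times G_2$. Given the labels and norms, the inner products $\langle\theta_x,\theta_z\rangle$ are pairwise independent.

By (7) and Chebyshev's inequality, whp one of them is at least $(\sqrt2-\eta)\sqrt{L/p}$. For this pair, (9) gives

$$w(x,z)\le c-4\sqrt2+3\eta.$$

For small $\eta$, this is less than $2-2\sqrt3-3\eta$. ∎

## Appendix C. Proof of Theorem 14

Put $m':=\lceil\sqrt n\rceil$. Let $T^+_{\mathrm{att}}(d)$ consist of $\mathcal X$, the singletons, and the sets $C\subsetneq\mathcal X$ with $|C|\ge2$ that satisfy the following conditions.

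- **(B1)** Condition (A1) holds with $m'$ in place of $m$.
- **(B2)** For each $b\in C$, the set $O_C(b):=\{y:d(b,y)<\min_{z\notin C}d(b,z)\}$ has at least $\min(m',|C|)$ points.

*Hierarchy and axioms.* Suppose that two such sets $C,C'$ cross, and let $b\in C\cap C'$. The sets $O_C(b)\subseteq C$ and $O_{C'}(b)\subseteq C'$ are nested, so the smaller one lies in $C\cap C'$. This intersection is a proper subset of both $C$ and $C'$, so (B2) forces it to have at least $m'$ points. Property (∗), with $m'$ in place of $m$, gives a contradiction as in Proposition 11.

Both conditions are preserved by scaling, relabeling, and $C$-strengthening. Richness follows from exactness on ultrametrics, which we prove next.

*Exactness.* Let $d$ be an ultrametric. A ball $C$ satisfies $d(b,a)<d(b,z)$ for all $a,b\in C$ and $z\notin C$, so it is a cluster. Any other cluster $C$ crosses no ball. It must therefore be a union of at least two, but not all, children of some node in the tree of balls.

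Let $B$ be one of the children inside $C$, and let $b\in B$. Then $O_C(b)=B$, so $|B|\ge m'$ by (B2). All points in the other children of that node have the same distances to the points of $B$. Some of them lie outside $C$, which contradicts (∗).

*Computation.* Clusters with at most $m'$ points are balls. A larger cluster contains any set of $m'$ points nearest to one of its members. The procedure of Proposition 12 recovers the cluster from this starting set.

*Recovery.* Fix $0<\eta<\min\{1/2,(c-4)/5\}$, work on the event of Lemma 16, and let $G$ be a component.

We first check (B2). For $b\in G$ and $z\notin G$, we have

$$w(b,z)\ge r_b+c-6-3\eta>r_b-2.$$

By (5), whp $n^{3/4+o(1)}$ points $a\in G$ have $r_a\le-1$. Condition on the labels, the norms, and $\theta_b$. By (7), each such $a\ne b$ satisfies $\langle\theta_a,\theta_b\rangle\ge0.6\sqrt{L/p}$ independently, with probability $n^{-0.18+o(1)}$. In that case $W_{ab}\ge1$, so $w(a,b)\le r_b-2$. Chernoff's bound and a union bound over $b$ give $|O_G(b)|\ge n^{0.57-o(1)}\ge m'$ for all $b\in G$.

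We now check (B1). Whp, for all $a\ne z$ and all sets $B$ avoiding them with $|B|=j=n^\beta\ge m'$,

$$\frac1j\sum_{b\in B}(W_{zb}-W_{ab})\le4\sqrt{1-\beta}+\eta.\tag{15}$$

Indeed, condition on $g_a$ and $g_z$ satisfying the bounds in Lemma 16(1). The summands are then independent centered Gaussians of variance $(8+o(1))/L$. For each $j$, the union bound over $a,z,B$ is at most

$$n^2\,(en^{1-\beta})^j\,n^{-j(1-\beta+\eta^2/16-o(1))}.$$

The sum of these bounds over $j\ge m'$ tends to zero.

For $a\in G$, $z\notin G$, and $B\subseteq G\setminus\{a\}$, inequality (15) gives

$$\frac1j\sum_{b\in B}\big(w(z,b)-w(a,b)\big)\ge c-2-3\eta-r_a-4\sqrt{1-\beta}.$$

Thus $a$ is $j$-attracted to $G$ whenever $r_a+4\sqrt{1-\beta}\le2+2\eta$. Whp more than $j$ points qualify in each of the following cases.

- If $1/2\le\beta\le3/4$, use the $n^{0.7975+o(1)}$ points of $G$ with $r_a\le-0.9$.
- If $3/4<\beta\le1-\eta^2/16$, use the points of $G$ with $r_a\le0$, whose number is of order $n$.
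- If $\beta>1-\eta^2/16$ and $j<|G|$, use all of $G$.

Hence $G\in T^+_{\mathrm{att}}(d)$. ∎

## References

M. Ackerman and S. Ben-David. A characterization of linkage-based hierarchical clustering. *Journal of Machine Learning Research*, 17, 2016.

S. Arora and R. Kannan. Learning mixtures of separated nonspherical Gaussians. *Annals of Applied Probability*, 15, 2005.

M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *Journal of Machine Learning Research*, 15, 2014.

P. Borysov, J. Hannig, and J. S. Marron. Asymptotics of hierarchical clustering for growing dimension. *Journal of Multivariate Analysis*, 124, 2014.

D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics*, 27, 2001.

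G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research*, 11, 2010.

G. Carlsson and F. Mémoli. Classifying clustering schemes. *Foundations of Computational Mathematics*, 13, 2013.

S. Dasgupta and L. Schulman. A two-round variant of EM for Gaussian mixtures. *UAI*, 2000.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

J. A. Hartigan. Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, 76, 1981.

R. A. Jarvis and E. A. Patrick. Clustering using a similarity measure based on shared near neighbors. *IEEE Transactions on Computers*, C-22, 1973.

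J. Kleinberg. An impossibility theorem for clustering. *NIPS*, 2002.

D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics*, 49, 2021.

A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50, 2022.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11, 2010.

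S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 68, 2004.

R. B. Zadeh and S. Ben-David. A uniqueness theorem for clustering. *UAI*, 2009.
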